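# Greedy Tree-Sums Can Need Superpolynomially More Samples Than One Greedy Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Interpretable Greedy-Tree Sums (FIGS) extends CART by allowing each split to start a new tree. The extension is meant to capture additive structure at no cost to learning interactions. We show that the cost can be very large, even with independent features. For $d$ uniform binary features and bounded Gaussian noise level, we give a class of functions on which CART explains almost all the signal variance from $O(\log d)$ samples. For every sample size between a power of $\log d$ and $\exp(c\log^{1/5}d)$, the class contains a function on which FIGS explains almost none. At noise level $\log^2 d$, CART needs $O(\log^5 d)$ samples and the failure of FIGS extends to $d^{c}$ samples. The lower bound assumes that ties are broken in a fixed order, and it holds simultaneously for every number of splits. We also give a polynomial in three variables on which population CART is consistent and population FIGS is not.

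## 1. Introduction

Decision trees are valued because people can read them, but they represent sums inefficiently [2]. Tan et al. [1] proposed FIGS as a remedy. It grows several trees at once, and at each step it makes the best split in any of them or starts a new tree.

Two theorems in [1] support this design. With population quantities, FIGS *disentangles* independent additive components into separate trees. With tree structures supplied by an oracle, tree-sums attain fast rates on additive models.

It is natural to seek a guarantee for the structures that FIGS finds itself. FIGS can make every kind of move that CART [3] can, and [1] presents it as retaining CART's ability to learn interactions. A modest goal would therefore be to show that FIGS learns whatever CART learns, from polynomially more samples. We show that this is false.

The mechanism appears in the toy function
$$f(x)=x_1+x_2+x_1x_2x_3$$
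of uniform signs. The main effects lead population CART to put $x_1$ and $x_2$ on one path. There $x_3$ becomes visible, and seven splits give an exact fit. FIGS instead fits $x_1$ and $x_2$ by separate stumps. Its residual is $x_1x_2x_3$, and every available split has zero population impurity decrease. *FIGS has used up the main effects that would have led it to the interaction.*

This calculation does not give a sample size lower bound. On finite data FIGS keeps splitting, its trees affect one another through their common residual, and it may reach the interaction later. Our main contribution is a construction on which we can follow the entire run and exclude this.

Section 2 specifies the algorithms and Section 3 reviews earlier work. Section 4 summarizes the results, and Section 5 discusses their scope. Formal statements and proofs are in the Supplement.

## 2. FIGS and CART: Algorithm description

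A FIGS model is a sum of trees, initially empty. Let $r\in\mathbb R^n$ be its residual vector. The *available nodes* are the current leaves and the root of a new tree. A split of a node $t$ into children $t_\pm$, both containing samples, has impurity decrease
$$\hat\Delta=\frac{N_{t_+}N_{t_-}}{N_t}\,(\bar r_{t_+}-\bar r_{t_-})^2 .$$
Here $N_t$ is the number of samples in $t$, and $\bar r_t$ is their mean residual.

FIGS makes the available split with the largest $\hat\Delta$ and adds $\bar r_{t_\pm}$ to its prediction on $t_\pm$. This is Algorithm 1 of [1]. We write $\hat f_m$ for the model after $m$ splits. As in [1], CART is the same procedure restricted to one tree.

**Ties.** For binary features, ties go to the smallest feature index, and then to the first node in a fixed ordering of subcubes. The future of a run is thus determined by the features and its *state*, which consists of the multiset of leaves and the residual.

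**Population versions.** These replace sample proportions and means by probabilities and expectations, as in Theorem 1 of [1].

## 3. Related work and its connections to our results

The closest work is by Tan, Klusowski and Balasubramanian [4]. For sparse functions of uniform bits, they show that greedy trees and forests need exponentially many samples when the merged-staircase property of [5] fails. They also show that CART learns generic merged staircases from $O(\log d)$ samples. The toy function above is their example of a merged staircase. Our CART bound is a routine argument of the kind used in [4, 6].

The lower bound in [4] couples a root-to-leaf path to a process that ignores the signal. We borrow the general idea of coupling to an uninformed run. Their argument does not apply here, because CART succeeds on our functions and the trees of FIGS cannot be followed one path at a time. Tiomoko [7] shows that noise features can lock signal features out of componentwise boosting, for a fixed number of rounds in a Gaussian mixture model. Our bound covers all rounds.

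Counting the parities that correlate with a given query is the idea behind statistical query lower bounds [8]. We carry out this count on the sample, using the restricted isometry property [9, 10]. We also use a variant of Montgomery-Smith's lower bound for Rademacher sums [11]. The new step is to show that FIGS *forgets* which features had large main effects. We know of no earlier separation of FIGS from CART in this direction.

## 4. Theoretical investigations

**FIGS disentangles a function that is not additive.** Let $x$ be uniform on $[-1,1]^3$ and let $f=x_1+x_2+x_3+\theta x_1x_2x_3$, with $\theta>0$. Population CART is consistent. Population FIGS grows only univariate trees, so the fraction of variance it explains is at most $1/(1+\theta^2/27)$. See Proposition 1.

**A sample size gap for every stopping rule.** Let the features be uniform on $\{\pm1\}^d$. Let the noise be Gaussian with standard deviation $0\le\sigma\le\log^2d$, and put $n_0=(1+\sigma^2)\log d$. We consider small perturbations of
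$$x_d\prod_{j\in S}x_j+a\sum_{j\in S}x_j,$$
where $|S|$ and $a$ are constants.

CART reaches small risk on all these functions from $O(n_0)$ samples, with a constant number of splits. For each $n$ between $n_0^{20}$ and $\exp(cn_0^{1/5})$, there is one on which FIGS does essentially no better than predicting zero. This remains true if an oracle chooses the number of splits. See Theorem 2.

**How the perturbation works.** FIGS first fits one stump for each feature of $S$. Weak decoy main effects then make it fit many more stumps, so its leaves no longer identify $S$. The residual still carries a trace of the order in which the stumps were fitted. A weak tree with random coefficients masks that trace. From then on, the visible data reveal so little about $S$ that $x_d$ does not beat the irrelevant features until the residual is negligible.

## 5. Discussion

The option to start a new tree can turn an easy problem into a hard one. A guarantee for FIGS on interactions therefore needs assumptions beyond the success of CART.

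**Interpretation.** Proposition 1 rules out a converse to the disentanglement theorem of [1]. FIGS can place features in separate trees even when their interaction carries nearly all the variance.

**Optimization.** Refitting leaf values afterwards does not repair our examples in the population setting, or within the first $n^3$ splits on a sample. The required splits are missing. Moves that merge trees, or validation against a single tree, are natural safeguards.

**Scope.** The hard function in Theorem 2 depends on $n$, as in a minimax bound, and its perturbation involves about $n^{1/10}$ features. The theorem is asymptotic and its constants are large: we take $|S|=600$. We have not optimized this number or the exponent $1/5$. We make no claim about Bagging-FIGS.

# Supplement

We write $\pi$ for the feature distribution. Norms and inner products are in $L^2(\pi)$ for functions and Euclidean for vectors. The risk of $\hat f$ is $\|\hat f-f\|^2$.

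## S1. FIGS disentangles a function that is not additive

**Proposition 1 (False disentanglement).** *Let $\pi$ be uniform on $[-1,1]^3$ and let $f=x_1+x_2+x_3+\theta x_1x_2x_3$, with $\theta>0$. The risk of population CART tends to zero as the number of splits grows. Every tree of population FIGS uses only one feature, and its risk is always at least $\theta^2/27$.*

*Proof.* For FIGS we adapt the comparison in the proof of Theorem 1 of [1]. Suppose that all current trees are univariate. The residual is then $\sum_j\rho_j(x_j)+\theta x_1x_2x_3$, where $\rho_j$ is $x_j$ minus a step function. Since $\rho_j$ is not constant, some root split has positive decrease.

Consider splitting a leaf $t$ on a feature that its tree does not use. The product term has mean zero on both children. By independence, the decrease is $\pi(t)<1$ times that of the same split at a new root, so this split is not chosen. By induction the model stays additive. It is therefore orthogonal to $\theta x_1x_2x_3$, whose squared norm is $\theta^2/27$.

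For CART, take a box $t$ with center $c$ and half-widths $\ell_j$. Within $t$, the conditional mean of $f$ given $x_j$ is linear, with slope $D_j=1+\theta\prod_{i\ne j}c_i$. The best split on $j$ is at the midpoint and has decrease $\pi(t)(\ell_jD_j)^2/4$.

Two coordinates of $c$ have nonnegative product, so some $D_j\ge1$. Thus every leaf has a split with positive decrease. The chosen decreases are summable, so every leaf is eventually split.

Now follow the boxes containing a point $x$. The width of the side being split tends to zero, and the slopes are bounded. The greedy choice then forces $\ell_jD_j\to0$ for every $j$.

If side 1 is split only finitely often, it follows that $1+\theta c_2c_3\to0$. Each $c_i$ tends either to $x_i$ or to a dyadic rational, and the former holds for at least one of $i=2,3$. This confines $x$ to a countable union of null sets. The same holds for the other sides. So the diameters tend to zero for almost every $x$, and bounded convergence finishes the proof. ∎

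## S2. A sample size gap between FIGS and CART

**Generative model.** From now on, $\pi$ is uniform on $\{\pm1\}^d$. We observe $n$ independent samples with $y=f(x)+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $x$. Write $\chi_S=\prod_{j\in S}x_j$. Fix $\epsilon\in(0,1)$ and set
$$k=600,\qquad a=\frac{\epsilon^2}{400k},\qquad n_0=(1+\sigma^2)\log d .$$
Let $\mathcal F$ consist of the functions
$$f=x_d\chi_S+a\sum_{j\in S}x_j+g,\qquad S\subset[d-1],\quad |S|=k,$$
where $g$ does not depend on $x_d$, $\|g\|_\infty\le\epsilon$, and $|\langle g,\chi_A\rangle|\le2^{-k-3}a$ for all $A$. Every such $f$ has $\|f\|_\infty\le3$ and $1\le\|f\|^2\le1+4\epsilon^2$.

**Theorem 2 (Separation for every number of splits).** *There is an absolute constant $c>0$, and for each $\epsilon$ there are constants $C_\epsilon,d_\epsilon$, such that the following hold for $d\ge d_\epsilon$ and $0\le\sigma\le\log^2d$. Ties are broken as in Section 2.*

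*(a) For every $f\in\mathcal F$ and every $n\ge C_\epsilon n_0$, CART with $2^{k+1}-1$ splits has risk at most $2\epsilon^2$ with probability at least $1-\epsilon$.*

*(b) For every $n$ with $n_0^{20}\le n\le\exp(cn_0^{1/5})$, there is an $f\in\mathcal F$ such that, with probability at least $1-\epsilon$, FIGS does not use $x_d$ in its first $n^3$ splits and*
$$\inf_{m\ge0}\|\hat f_m-f\|^2\ge1-\epsilon .$$

**Scores.** For a subcube $t$ that does not fix feature $j$, let $\phi_{t,j}=\pi(t)^{-1/2}\mathbf 1_t\,x_j$. The *population score* of this split for a function $\rho$ is
$$|\langle\rho,\phi_{t,j}\rangle|=\tfrac12\sqrt{\pi(t)}\,\big|\mathbb E[\rho\mid t_+]-\mathbb E[\rho\mid t_-]\big| .$$
The *empirical score* for a vector $r$ is $(\hat\Delta/n)^{1/2}$. It equals $|\langle r,\psi\rangle|/\sqrt n$ for a unit vector $\psi$. Hence adding $e$ to $r$ changes it by at most $\|e\|/\sqrt n$.

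We will use the following comparison. Let $\|\rho\|_\infty\le3$, and let $\tilde r$ be the vector of sample values of $\rho+\sigma\xi$. Suppose both children have mass at least $p$. Suppose also that the sample averages of $\mathbf 1_{t_\pm}$ and $(\rho+\sigma\xi)\mathbf 1_{t_\pm}$ are within $\tau\le p/2$ of their expectations. Taking ratios shows that
$$\text{the child means and the score of }\tilde r\text{ are within }O(\tau/p)\text{ of those of }\rho. \tag{1}$$

## S3. Proof of Theorem 2(a)

Call a split $(t,j)$ *good* if $t$ fixes only features of $S$ and one of the following holds: $j\in S$, or $t$ fixes all of $S$ and $j=d$.

Consider a node reached by good splits. For $f-g$, a good split has population score at least $2^{-k/2}a$, and every other split has score zero. The Fourier coefficients of $\phi_{t,j}$ have absolute sum $\pi(t)^{-1/2}\le2^{(k+1)/2}$. So $g$ changes each score by at most $2^{-k/2}a/4$.

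These nodes have at most $2\cdot3^{k+1}d$ possible children, each of mass at least $2^{-k-2}$. Fix a small constant $\tau$. For $C_\epsilon$ large, sub-Gaussian concentration and a union bound give (1) for all these children with probability at least $1-\epsilon$.

CART then makes good splits as long as one exists, which is for $2^{k+1}-1$ steps. The function $f-g$ is constant on the resulting leaves. The risk is at most $\|g\|^2+O(4^k\tau^2)\le2\epsilon^2$. ∎

## S4. Proof of Theorem 2(b)

Asymptotic notation refers to $d\to\infty$ with $\epsilon$ fixed, uniformly over the permitted $\sigma$ and $n$. We take $c\le1/1600$. Since $n_0\le2\log^5d$, this gives $d\ge n^{800}$.

**The hard function.** Let $L=\lfloor n^{1/50}\rfloor$, and let $B$ be the power of two in $[L^5,2L^5)$. Put
$$b=\frac{\epsilon}{4\sqrt B},\qquad \eta=n^{-0.45},\qquad M=n^3 .$$
Partition $[d-1]$ into $T=[L]$, a set $U$ of size $B-1$, and the remaining set $J$.

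Let $\mathcal T$ be a complete binary tree with $B$ leaves, in which each internal node $v$ splits on its own feature $j(v)\in U$. The functions $\phi_v=\phi_{v,j(v)}$ are orthonormal.

Draw $S$ uniformly among the $k$-subsets of $T$. Independently, draw i.i.d. coefficients $\beta_v\sim N\big(b,\,b^2/(400\log n)\big)$. Define
$$f=x_d\chi_S+\sum_{j\in T}\alpha_jx_j+\sum_v\beta_v\phi_v,\qquad \alpha_j=(j+1)b+a\mathbf 1\{j\in S\}. \tag{2}$$

With probability $1-o(1)$, every $\beta_v$ lies in $[0.9b,1.1b]$. We call such a $\beta$ *regular*. For regular $\beta$,
$$\|g\|_\infty\le O(bL^2)+\frac{1.1\,b\sqrt B}{\sqrt2-1}\le\epsilon .$$
The $\phi_v$ have disjoint Fourier supports, so every Fourier coefficient of $g$ is $O(bL)=o(1)$. Thus $f\in\mathcal F$.

Order $T$ by decreasing $\alpha_j$. The features of $S$ come first, and consecutive coefficients differ by at least $b$.

**Notation for the sample.** Let $X_j$ be the $j$th feature column and $X_A$ the matrix of columns in $A$. Let $w$ be the vector of sample values of $x_d\chi_S$, and put $y^0=w+\sigma\xi$. The vector $w$ is uniform on $\{\pm1\}^n$, and
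$$S,\ \beta,\ X_{[d-1]},\ w,\ \xi\ \text{ are independent},\qquad X_d=w\circ\chi_S(X). \tag{3}$$
Here $\circ$ is the entrywise product.

Let $\Phi$ have columns $\phi_v(X)$. With sample covariances normalized by $1/n$, define
$$G=\widehat{\operatorname{Cov}}(X_T,X_T),\qquad H=\widehat{\operatorname{Cov}}(X_T,\Phi),\qquad q=\widehat{\operatorname{Cov}}(X_T,y^0).$$
Write $G=G^-+G^+$, where $G^+$ keeps the entries $(i,j)$ for which $j$ comes after $i$ in the order above. Set
$$\zeta=H\beta+q,\qquad \delta=(G^-)^{-1}(\zeta+G^+\alpha),$$
with $\delta=0$ if $G^-$ is singular. The vector $\zeta$ is a function of $(X_{T\cup U},y^0,\beta)$, so it is independent of $S$.

Let $P$ be the orthogonal projection onto vectors that are constant on the leaves of $\mathcal T$. For $\omega\in\mathbb R^L$, define the state $\mathsf S(\omega)$ as follows. Its leaves are those of $\mathcal T$ and of one stump on each feature of $T$. Its residual is $(I-P)(y^0-X_T\omega)$.

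The *restricted run* from $\omega$ is FIGS started at $\mathsf S(\omega)$ with feature $d$ forbidden. Let $\mathcal E$ be the set of $\omega$ for which, in one of the first $M$ states of this run, some split on $d$ is strictly better than every permitted split. The set $\mathcal E$ depends only on $(X,\xi,S)$.

The next three lemmas are proved in Section S5.

**Lemma 3 (The opening splits).** *For any $S$ and regular $\beta$, with probability $1-o(1)$, the first $L+B-1$ splits of FIGS avoid feature $d$ and lead to the state $\mathsf S(\delta)$.*

**Lemma 4 (FIGS forgets $S$).** *With probability at least $1-\epsilon/2-o(1)$ over $(X,\xi,S)$, every Borel set $A\subset\mathbb R^L$ satisfies*
$$\mathbb P_\beta(\delta\in A)\le\sqrt{n\,\mathbb P_\beta(\zeta\in A)}+o(1),$$
*where the $o(1)$ term does not depend on $A$.*

**Lemma 5 (An uninformed run misses $x_d$).** *There is an event $\mathcal G$ of probability $1-o(1)$, determined by $(X_T,y^0)$, such that $\mathbb P(\mathcal G\cap\{\zeta\in\mathcal E\})\le n^{-2}$.*

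**The first $M$ splits.** Apply Lemma 4 with $A=\mathcal E$, followed by Jensen's inequality and Lemma 5. This gives
$$\mathbb P(\delta\in\mathcal E)\le\epsilon/2+o(1)+\mathbb P(\mathcal G^c)+\sqrt{n\cdot n^{-2}}=\epsilon/2+o(1).$$
Feature $d$ loses all ties. So if the conclusion of Lemma 3 holds and $\delta\notin\mathcal E$, then FIGS follows the restricted run for $M$ further steps. In particular, its first $M$ splits avoid $x_d$.

**All later splits.** By Hoeffding's inequality, with probability $1-o(1)$ every off-diagonal entry of $|J|^{-1}\sum_{j\in J}X_jX_j^\top$ is at most $1/(2n)$ in absolute value. This matrix is then at least $I/2$. Also $\|y\|\le n$ with probability $1-o(1)$.

Take any residual $r$, with mean $\bar r$ and centered version $r^c$. Some $j\in J$ has $\langle r^c,X_j\rangle^2\ge\|r^c\|^2/2$, so the best split has $\hat\Delta\ge\|r^c\|^2/(2n)$. If this split is made at $t$, then $\|r\|^2$ falls by
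$$R=\hat\Delta+N_t\bar r_t^{\,2}\ge\frac{\|r^c\|^2}{2n}+\bar r_t^{\,2}.$$
Since $|\bar r|\le|\bar r_t|+\|r^c\|$, we have
$$\|r\|^2=\|r^c\|^2+n\bar r^{\,2}\le(2n+1)\|r^c\|^2+2n\bar r_t^{\,2}\le6n^2R.$$
The residual after $m$ splits therefore has norm at most $ne^{-m/(12n^2)}$.

A split changes the prediction at any point by at most the norm of the current residual. Summing the geometric series gives
$$\sup_{m\ge M}\|\hat f_m-\hat f_M\|_\infty\le24n^3e^{-n/12}=o(1).$$

**Conclusion.** With probability at least $1-\epsilon/2-o(1)$, we have shown that $\sup_m|\langle\hat f_m,x_d\chi_S\rangle|=o(1)$. Since $\langle f,x_d\chi_S\rangle=1$, Cauchy–Schwarz gives $\inf_m\|\hat f_m-f\|^2\ge1-o(1)$.

This probability includes the draw of $(S,\beta)$. By averaging, some fixed $S$ and regular $\beta$ satisfy both claims of (b) with probability at least $1-\epsilon$ over the data. ∎

## S5. Proofs of Lemmas 3–5

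### Proof of Lemma 3

The *planned* splits are the stumps on $T$, in order, followed by the splits of $\mathcal T$ in any order that puts parents first. After some planned splits, let $\rho$ be the function (2) with the corresponding terms deleted.

*Population scores.* Each remaining term of $\rho$ is odd in a feature that no current node fixes, namely $d$, $j$ or $j(v)$. The term therefore has mean zero on every current node, and it contributes only to splits on that feature. The term $x_d\chi_S$ contributes to no split, because no node fixes all of $S$.

Consequently, a split of $t$ on an unfitted $j\in T$ has score $\alpha_j\sqrt{\pi(t)}$. A split on an unfitted $j(v)$ has score
$$\beta_v\,\frac{\pi(t\cap v)}{\sqrt{\pi(t)\pi(v)}}.$$
This equals $\beta_v$ if $t=v$, and is at most $\beta_v/\sqrt2$ otherwise. All other scores are zero.

While a feature of $T$ is unfitted, the next planned stump has score at least $2b$ and leads by at least $b/2$. Afterwards, planned splits score at least $0.9b$, and all others at most $1.1b/\sqrt2<0.8b$. It suffices to show that every empirical score is within $o(b)$ of its population value.

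*Sampling error.* Consider all possible children of the root, of the stump leaves, and of the nodes of $\mathcal T$. Each has mass at least $1/(2B)$. Multiply their indicators by each of
$$1,\qquad x_d\chi_S,\qquad x_j\ (j\in T),\qquad \mathbf 1_vx_{j(v)},\qquad \sigma\xi .$$
This gives at most $d^3$ sample averages. Each deviates from its mean by more than $\eta$ with probability at most
$$2\exp\Big(-\frac{n\eta^2}{2(1+\sigma^2)}\Big)\le2e^{-(\log d)^2/2}, \tag{4}$$
since $n\eta^2=n^{0.1}\ge n_0^2$. So with probability $1-o(1)$ none does.

Every possible $\rho$ is a combination of the listed functions whose coefficients have absolute sum $O(B)$. Hence (1) holds for all of them, with error $O(B^2\eta)$.

*Accumulated error.* Write the actual residual as $r=\tilde r-e$, where $\tilde r=\rho(X)+\sigma\xi$. Initially $e=0$. A planned split replaces $r$ by $(I-\Pi)r$, where $\Pi$ projects onto the indicators of the two children. The deleted term lies in the range of $\Pi$. Marking new values with primes, we get
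$$e'=\Pi\tilde r'+(I-\Pi)e.$$
Since $\rho'$ has mean zero on both children, (1) gives $\|\Pi\tilde r'\|/\sqrt n=O(B^2\eta)$. There are fewer than $2B$ planned splits, so throughout them
$$\|e\|/\sqrt n=O(B^3\eta)=O(n^{-0.15})=o(b).$$
By induction, FIGS makes all the planned splits before any other.

*The resulting residual.* The stump on $j$ regresses the current residual on $(\mathbf 1,X_j)$. Call its slope $\hat\alpha_j$. The successive normal equations are
$$G^-\hat\alpha=\widehat{\operatorname{Cov}}(X_T,y)=G\alpha+\zeta .$$
The triangular matrix $G^-$ has positive diagonal, so $\hat\alpha-\alpha=\delta$.

Growing $\mathcal T$ subtracts a vector in the range of $P$ and leaves mean zero on each leaf. It therefore applies $I-P$. This annihilates constants and $\Phi\beta$, leaving $(I-P)(y^0-X_T\delta)$. ∎

### Proof of Lemma 4

Let $\tilde\Phi$ be $\Phi$ with centered columns. We apply the bound (4) entrywise, rescaling by $|\phi_v|\le\sqrt B$ where needed. With probability $1-o(1)$,
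$$\|G-I\|_F=O(L\eta),\qquad \|q\|=O(\sqrt L\eta),\qquad \|\tilde\Phi^\top\tilde\Phi/n-I\|_F=O(B^2\eta)=o(1).$$

*The covariance of $\zeta$.* We have $nHH^\top=X_T^\top QX_T$, where $Q=\tilde\Phi\tilde\Phi^\top/n$ depends only on $X_U$. Condition on an $X_U$ satisfying the last bound above. Then $Q$ has $B-1$ nonzero eigenvalues, all equal to $1+o(1)$.

The matrix $X_T^\top QX_T$ has mean $(\operatorname{tr}Q)I$, and each entry has variance at most $2\|Q\|_F^2\le4B$. Since $L^2B=o(B^2)$, Markov's inequality gives
$$\frac B{2n}I\preceq HH^\top\preceq\frac{2B}nI$$
with probability $1-o(1)$. Under $\mathbb P_\beta$, the vector $\zeta$ is then Gaussian. Its covariance $\Sigma$ has condition number at most 4 and satisfies
$$\Sigma\succeq\frac{\epsilon^2}{12800\,n\log n}\,I. \tag{5}$$

*The shift.* Let $h=G^+\alpha$. The off-diagonal entries in a row of $G$ are centered and uncorrelated, with variance at most $1/n$. At most $k^2$ entries of $G^+$ multiply an $\alpha_j$ with $j\in S$, and these coefficients are at most $2a$. Hence
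$$\mathbb E\|h\|^2\le\frac{4k^2a^2+L^2(L+1)^2b^2}{n}\le\frac{5k^2a^2}n .$$
With probability at least $1-\epsilon/2$, we have $\|h\|^2\le10k^2a^2/(\epsilon n)$. Together with (5) and the choice of $a$, this yields $h^\top\Sigma^{-1}h\le\log n$.

Fix $(X,\xi,S)$ satisfying all these bounds, and put $Z=\zeta+h$. The likelihood ratio of $Z$ to $\zeta$ has second moment $\exp(h^\top\Sigma^{-1}h)\le n$. By Cauchy–Schwarz,
$$\mathbb P_\beta(Z\in A)\le\sqrt{n\,\mathbb P_\beta(\zeta\in A)}. \tag{6}$$

*The linear map.* Since $G^-\delta=Z$, the total variation distance between $\delta$ and $Z$ equals that between $Z$ and $G^-Z$. The mean $\mu_Z=bH\mathbf 1+q+h$ of $Z$ has norm $O(\sqrt L\eta)$.

The affine map that takes $Z$ to $N(0,I)$ takes $G^-Z$ to
$$N\big(\Sigma^{-1/2}(G^--I)\mu_Z,\ WW^\top\big),\qquad W=\Sigma^{-1/2}G^-\Sigma^{1/2}.$$
Here $\|W-I\|_F\le2\|G^--I\|_F=o(1)$. By (5), the mean has norm $O(\sqrt{n\log n}\,L^{3/2}\eta^2)=o(1)$.

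The Kullback–Leibler divergence between the two Gaussians is therefore $o(1)$. Pinsker's inequality and (6) complete the proof. ∎

### Proof of Lemma 5

The restricted run from $\zeta$ is determined by $\mathcal V=(X_{[d-1]},y^0,\beta)$. Let $\nu$ be the uniform measure on $\{\pm1\}^n$.

Given a state and $z\in\{\pm1\}^n$, let $\Gamma(z)$ be the largest impurity decrease obtained by dividing an available node according to the signs of $z$. A trivial division counts as zero. Put $\gamma=\max_{j<d}\Gamma(X_j)$. We must show that $\Gamma(X_d)>\gamma$ is unlikely to occur in any of the first $M$ states.

*Step 1: few columns would win.* Condition on $(X_{T\cup U},y^0,\beta)$, which fixes the initial state. Each state under consideration has at most $2L+B+2M+1\le3M$ available nodes. There are thus at most $d^{3M}$ sequences of at most $M$ splits on features below $d$.

Fix one such sequence and execute it, making no update on empty children. The resulting state depends on at most $M$ columns in $J$. At least $d/2$ other columns in $J$ are independent of it.

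Let $\gamma_0$ be the largest number with $\nu(\Gamma\ge\gamma_0)\ge d^{-1/2}$. Then $\nu(\Gamma>\gamma_0)<d^{-1/2}$. The probability that no unused column reaches $\gamma_0$ is at most $e^{-\sqrt d/2}$.

We have $3M\log d\le\sqrt d/4$. A union bound over sequences shows that, except with probability $e^{-\sqrt d/4}$,
$$\nu(\Gamma>\gamma)<d^{-1/2}\quad\text{in each of the first }M\text{ states}. \tag{7}$$

*Step 2: the winning columns lie in few caps.* Assume (7), and fix a state and a node $t$ containing samples. Let $r^t$ equal the residual centered on $t$, and zero elsewhere. A nontrivial division of $t$ by $z$ has decrease
$$\frac{\langle r^t,z\rangle^2}{N_t-\langle\mathbf 1_t,z\rangle^2/N_t}.$$
So $z$ achieves more than $\gamma$ at $t$ exactly when
$$F(z):=\langle r^t,z\rangle^2+\gamma\langle\mathbf 1_t,z\rangle^2/N_t>\gamma N_t .$$
Trivial divisions give equality and are correctly excluded.

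Group these $z$ by the value of $\langle\mathbf 1_t,z\rangle$ and by whether $\langle r^t,z\rangle\ge0$. There are at most $4n$ groups. In each nonempty group choose $z^0$ minimizing $|\langle r^t,z\rangle|$, and put
$$\mathcal H=\{z\in\{\pm1\}^n:\langle\nabla F(z^0),z-z^0\rangle\ge0\}.$$
For $z$ in the group, this inner product is $2\langle r^t,z^0\rangle\langle r^t,z-z^0\rangle\ge0$. So $\mathcal H$ contains the group.

By convexity, $F\ge F(z^0)>\gamma N_t$ on $\mathcal H$. Thus $\nu(\mathcal H)<d^{-1/2}$ by (7). Apply Lemma 6 below with $\lambda^2=(\log d)/10$. It places $\mathcal H$ inside a cap $\{z:\langle u,z\rangle\ge\lambda\}$ with $\|u\|=1$.

Over all states, nodes and groups, we obtain at most $M\cdot3M\cdot4n=12n^7$ unit vectors $u$, determined by $\mathcal V$. If $\zeta\in\mathcal E$, then $\langle u,X_d\rangle\ge\lambda$ for one of them.

*Step 3: $X_d$ avoids the caps.* By (3), given $\mathcal V$ the set $S$ is uniform and independent of $w$. The entries of $w$ are conditionally independent, with means $\mu_i=\tanh(y_i^0/\sigma^2)$. When $\sigma=0$, we have $\mu=w$.

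Let $K=\binom Lk$, so that $n^{11}\le K\le n^{12}$. With $C$ as in Lemma 7 below, put $s=\lfloor n/(C\log^4K)\rfloor$. Let $\mathcal G$ be the event that both of the following hold:

- $\|\mu\|_\infty^2\le18\log n/(1+\sigma^2)$.
- Any $s$ of the $K$ columns $\chi_{S'}(X)$, where $S'\subset T$ and $|S'|=k$, form a matrix of squared operator norm at most $2n$.

The first condition is automatic for $\sigma\le1$. For $\sigma>1$, it holds whenever $\max_i|\xi_i|\le2\sqrt{\log n}$. With Lemma 7, this gives $\mathbb P(\mathcal G)=1-o(1)$.

Fix $\mathcal V$ satisfying $\mathcal G$ and (7). For each of our unit vectors, write
$$\langle u,X_d\rangle=\langle u\circ\mu,\chi_S(X)\rangle+\langle u\circ\chi_S(X),w-\mu\rangle .$$
By Hoeffding's inequality, the second term is at least $\lambda/2$ with conditional probability at most $e^{-\lambda^2/8}=d^{-1/80}\le n^{-10}$.

Suppose the first term were at least $\lambda/2$ for $s$ different sets $S$. The two conditions in $\mathcal G$ would give
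$$\frac{s\lambda^2}{4}\le2n\|u\circ\mu\|^2\le\frac{36\,n\log n}{1+\sigma^2}.$$
This implies $n_0\le C'\log^5n\le C'c^5n_0$ for an absolute constant $C'$. We choose $c$ small enough to make this impossible. The first term is therefore at least $\lambda/2$ with conditional probability at most $s/K\le n^{-10}$.

A union bound now gives
$$\mathbb P(\mathcal G\cap\{\zeta\in\mathcal E\})\le e^{-\sqrt d/4}+24n^7\cdot n^{-10}\le n^{-2}.\qquad∎$$

## S6. Helper lemmas on halfspaces and parities

The first lemma is a geometric variant of the tail lower bound in [11]. We prove the form that we need.

**Lemma 6 (Small halfspaces lie in caps).** *Let $\lambda>0$, and let $\mathcal H=\{z\in\{\pm1\}^n:\langle\ell,z\rangle\ge\kappa\}$ satisfy $0<\nu(\mathcal H)<e^{-4\lambda^2}/144$. Then some unit vector $u$ has $\langle u,z\rangle\ge\lambda$ for all $z\in\mathcal H$.*

*Proof.* By flipping coordinates, assume $\ell_i\ge0$. Let $p$ be the point of the convex hull of $\mathcal H$ nearest the origin. Then $\langle p,z\rangle\ge\|p\|^2$ on $\mathcal H$, so it suffices to show $\|p\|\ge\lambda$.

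Set $p_i'=1$ if $|p_i|>1/2$, and $p_i'=p_i$ otherwise. Then $\langle\ell,p'\rangle\ge\kappa$ and $\|p'\|\le2\|p\|$. Let $\nu'$ be the product measure on $\{\pm1\}^n$ with mean $p'$. Under $\nu'$, put $Y_i=\ell_i(z_i-p_i')$ and $Y=\sum_iY_i$.

Each $Y_i$ either vanishes identically or satisfies $|Y_i|\le\frac32\ell_i$ and $\mathbb EY_i^2\ge\frac34\ell_i^2$. Hence $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. By independence, $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality and $\mathbb EY=0$ give
$$\sqrt{\mathbb EY^2/3}\le\mathbb E|Y|=2\,\mathbb EY_+\le2\sqrt{\mathbb EY^2\;\nu'(Y\ge0)}.$$
Thus $\nu'(\mathcal H)\ge\nu'(Y\ge0)\ge1/12$. This also holds if $Y\equiv0$.

The density $d\nu'/d\nu$ has second moment $\prod_i(1+p_i'^2)\le e^{4\|p\|^2}$. Cauchy–Schwarz gives $1/144\le\nu(\mathcal H)e^{4\|p\|^2}$, so $\|p\|>\lambda$. ∎

The second lemma is the upper half of the restricted isometry theorem for bounded orthonormal systems. We quote it from [10, Theorem 12.31]; see also [9].

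**Lemma 7 (Restricted isometry).** *There is an absolute constant $C\ge1$ with the following property. Take $K$ functions that are bounded by 1 in absolute value and orthonormal under a probability measure. Form the $n\times K$ matrix of their values at $n$ independent samples from that measure. If $n\ge Cs\log^4K$, then with probability at least $1-K^{-\log^3K}$, every submatrix of $s$ columns has squared operator norm at most $2n$.*
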